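\documentclass[11pt]{article}
\usepackage[margin=1.07in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\W}{\mathsf W_N}
\newcommand{\BS}{\mathsf B_N}

\begin{document}

\title{When to Disclose in Classic Auctions:\\
Costly Verification and the Value of Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a seller should inform bidders who can privately verify their values. In the second-price auction of Tian (2026), all disclosure precedes verification. We let the seller commit to disclose afterward as well. Values are independent, with a common absolutely continuous distribution whose support is a compact interval, and policies and equilibria are symmetric. The convex cost of verifying with probability $e$ satisfies $(1-e)c'(e)\le c'(0)$, which includes a fixed fee but excludes purely quadratic costs. We solve the seller's problem for every such prior and every number of bidders. It is optimal to say nothing until verification decisions are sunk, and the unique optimal bid distribution is given by a formula with at most three scalar parameters. Under this policy the option to verify never hurts bidders, and the auction realizes at least one third of the efficient surplus. If the seller must disclose early and there are $N\ge3$ bidders, the same option can hurt both sides and drive the realized share to $1/N$, the share of a lottery. For $N\ge3$, delay strictly raises revenue unless the classical upper-pooling policy already deters verification when disclosed early. For two bidders and a log-concave density, delay is worthless, so we also solve the original early-disclosure problem in that case. The proof rests on a Border-type characterization of the distributions of posterior means that can be induced without provoking verification.
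\end{abstract}

\pagebreak
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

When should a seller inform bidders who can investigate the object for themselves? Bergemann, Heumann, Morris, Sorokin, and Winter (2022, henceforth BHMSW) show that a seller who controls all information in a second-price auction reveals low values and pools high ones. \citet{Tian2026} lets each bidder, after seeing the seller's signal, pay for a chance to learn her value. He shows that the BHMSW policy can then be beaten and that an optimal policy exists, but does not identify that policy for continuous priors.

In his model the seller speaks first. Often she need not. A bidder's survey of a mineral tract must be commissioned months before the sale, while the seller's report can be released a few days before bids are due. Requiring early release might seem to protect bidders, since it leaves them time to check what they are told. We study what the seller does when the date is hers to choose, and what is lost when it is not.

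We consider symmetric policies and equilibria, and absolutely continuous priors with support $[0,M]$. The convex cost $c(e)$ of learning one's value with probability $e$ is assumed to satisfy
\[
(1-e)c'(e)\le c'(0)=:k,\qquad k>0.
\]
The inequality holds whenever a bidder can run two independent checks at the sum of their costs. It covers a fixed verification fee and many strictly convex costs. It does not cover the purely quadratic cost of Tian's examples, for which we obtain only bounds.

Our first result, in Section~3, is a complete solution of the seller's problem. Every policy satisfies one aggregate constraint: the expected value of the information that a bidder still lacks when she bids is at most $k$. Conversely, a seller who waits can induce every Bayes-plausible bid distribution that satisfies this constraint. The value of information depends on rivals' bids, but the constraint is nevertheless convex in the \emph{quantile function} of bids. This leads to a formula for the optimum. When the constraint binds and $N\ge3$, the seller reveals values up to a cutoff above that of BHMSW and compresses the remaining values continuously, with at most one atom, at the top.

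Our second result, in Section~4, is that the welfare effect of verification depends on the date of disclosure. Under the optimal delayed policy, total surplus and bidder surplus are at least as large as in BHMSW, and total surplus is at least one third of its efficient level. Under early disclosure these comparisons can be reversed. For every $N\ge3$, we give environments in which all optimal early policies generate, in the limit, the surplus of a lottery. That is a share $1/N$ of the efficient surplus, and bidders receive none of it. Permitting delay in these environments makes both sides strictly better off and multiplies revenue by a factor of order $N$.

Our third result, in Sections~5 and 6, concerns when delay pays. We characterize the bid distributions that early disclosure can induce without verification by one inequality for each interval of quantiles. A seller who waits faces only the inequality for the whole interval. With $N\ge3$, delay is strictly profitable exactly when early release of the BHMSW policy fails to deter verification. With two bidders and a log-concave density, the delayed optimum satisfies all the interval inequalities. In that case we obtain the unrestricted optimum in Tian's own timing: bids follow the prior conditioned on an interior interval, or collapse to the mean when verification is expensive.

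\subsection*{Related Literature}

The closest paper is \citet{Tian2026}, from which we take the auction and the verification technology. His characterization of implementable outcomes requires a concavification for every continuous test function. For a fixed fee, our interval inequalities replace it with explicit conditions. The quantile formulation of revenue is that of \citet{BHMSW2022}, who build on \citet{KMS2021}. Our atom at the top comes from ironing as in \citet{Myerson1981}.

That a designer may optimally deter information acquisition is familiar from \citet{CremerKhalil1992} and, in persuasion, from \citet{MatyskovaMontes2023}. The latter also show that cheaper information can hurt a receiver. \citet{LukyanovSafaryan2026} find, with binary states and costly disclosure, that cheaper verification can eliminate disclosure and hurt both sides. They also discuss recent work in which verification is chosen before the sender's signal is realized. In our auction disclosure is free, the loss can be as large as any symmetric policy allows, and delay prevents it.

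The principle that withholding information pools an agent's incentive constraints goes back at least to \citet{Myerson1986}. \citet{OrlovSkrzypaczZryumov2020} and \citet{BizzottoRudigerVigier2021} study the timing of persuasion when information also arrives from outside. Our contribution is the solution of the resulting auction problem and the comparison of the two timings.

Finally, the interval inequalities refine the characterization of posterior means due to \citet{Blackwell1953} and \citet{Strassen1965}. They resemble the inequalities of \citet{Border1991} for reduced-form auctions. The sliding construction in their proof is the shadow construction of \citet{BeiglbockJuillet2016,BeiglbockJuillet2021}, of which we prove the part we need.

Section~2 sets out the model. Section~3 derives the optimal policy and Section~4 studies welfare. Section~5 characterizes early disclosure, Section~6 compares revenue under the two timings, and Section~7 concludes.

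\section{Economic Environment and the Timing of Disclosure}

\subsection{Values, Verification, and Auctions}

One object is sold to $N\ge2$ risk-neutral bidders in a second-price auction without a reserve. Values are independent draws from a cdf $F$ that is absolutely continuous and strictly increasing on $[0,M]$. Write $P=F^{-1}$. Bidders do not initially know their values, and each bids her conditional expected value.

A bidder who privately chooses effort $e\in[0,1]$ pays $c(e)$. She learns her value with probability $e$ and otherwise learns nothing. The cost is convex and continuously differentiable, with $c(0)=0$ and $k=c'(0)>0$. Except in Remark~\ref{rem:costs}, we assume
\begin{equation}\label{eq:rep}
(1-e)c'(e)\le k\qquad\text{for all }e\in[0,1].
\end{equation}
If independent checks can be combined, then $c(e+e'-ee')\le c(e)+c(e')$, and differentiation at $e'=0$ gives \eqref{eq:rep}. Condition \eqref{eq:rep} holds for the \emph{fixed fee} $c(e)=ke$ and for $c(e)=ke+\kappa e^2/2$ with $0<\kappa\le k$.

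We identify a bid distribution $H$ with its quantile function $Q$. Put
\[
w(t)=t^{N-1},\qquad S(t)=Nt^{N-1}-(N-1)t^N.
\]
Revenue, gross total surplus, and gross bidder surplus are
\begin{align*}
R_N(H)&=\int_0^1Q(t)S'(t)\,dt=\int_0^M[1-S(H(b))]\,db,\\
\W(H)&=N\int_0^1Q(t)w(t)\,dt=\int_0^M[1-H(b)^N]\,db,\\
\BS(H)&=\W(H)-R_N(H).
\end{align*}
Against rivals who bid according to $H$, a bidder with expected value $v$ earns
\begin{equation}\label{eq:Phi}
\Phi_H(v)=\int_0^vH(b)^{N-1}db=\int_0^1(v-Q(t))_+\,w'(t)\,dt.
\end{equation}

\subsection{Early and Delayed Disclosure}

\begin{definition}[Two-Stage Disclosure Policy]
A \emph{policy} is a joint distribution of a value $v\sim F$ and two private signals $(\sigma,\sigma')$, applied independently to each bidder. It is \emph{early} if $\sigma'$ is constant and \emph{delayed} if $\sigma$ is constant.
\end{definition}

The seller publicly commits to a policy. Each bidder observes $\sigma$, chooses her effort, observes the verification outcome and $\sigma'$, and bids. Given $\sigma$, the success of verification is independent of $(v,\sigma')$ and of everything concerning other bidders. Early policies are those of \citet{Tian2026}.

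The final bid $B$ equals $v$ after a success and $m=\E[v\mid\sigma,\sigma']$ after a failure. When effort is chosen, a success is therefore worth
\[
A(\sigma,H)=\E[\Phi_H(v)-\Phi_H(m)\mid\sigma]\ge0.
\]
A \emph{symmetric equilibrium} is a pair $(e(\cdot),H)$ such that $e(\sigma)$ maximizes $eA(\sigma,H)-c(e)$ almost surely and $B$ has distribution $H$. We then say that the policy \emph{implements} $H$. Let $V^*$ be the supremum of revenue over implementable distributions, and $V^E$ the supremum over those implemented by early policies.

\subsection{The Classical Benchmark}

Let $\Q$ be the set of nondecreasing $Q:[0,1]\to[0,M]$ with $\int_t^1Q\le\int_t^1P$ for all $t$ and equality at $t=0$. These are the mean-preserving contractions of $F$, and they are exactly the distributions of posterior means that experiments can generate \citep{Blackwell1953,Strassen1965}. The set $\Q$ is convex and compact in $L^1$. Integration by parts gives
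\begin{equation}\label{eq:major}
\int_0^1g\,(Q-P)\le0\qquad\text{for $Q\in\Q$ and bounded nondecreasing $g$.}
\end{equation}

We use the following theorem of \citet{BHMSW2022}. Revenue $R_N$ has a unique maximizer $G^*$ on $\Q$, obtained by revealing values below the quantile $q^*$ and pooling those above it. For $N=2$, $q^*=0$. For $N\ge3$, $q^*$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:qstar}
1-S(q)-(1-q)S'(q)=0.
\end{equation}
The left side then equals one at $q=0$, so it is positive on $[0,q^*)$.

\section{Verification Equilibrium and Optimal Delayed Disclosure}

We first reduce the seller's problem to a convex program with one incentive constraint. We then solve that program.

\subsection{The Aggregate Verification Constraint}

Define the \emph{residual value of information} by
\[
L(H)=\int\Phi_H\,dF-\int\Phi_H\,dH,\qquad\text{and put}\quad\bar k=L(G^*).
\]
It is the average amount that a bidder would pay to learn her value just before bidding.

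\begin{proposition}[Implementability with unrestricted timing]\label{prop:budget}
Each policy implements at most one distribution. A distribution $H$ is implementable if and only if $H\in\Q$ and $L(H)\le k$. In that case it is implemented by a delayed policy under which nobody verifies.
\end{proposition}

\begin{proof}
Uniqueness follows from the monotonicity that underlies the potential of \citet{Tian2026}. Let $(e,H)$ and $(\tilde e,\tilde H)$ be equilibria of one policy. Adding the two optimality conditions and taking expectations gives
\begin{align*}
0&\le\E\bigl[(e-\tilde e)(A(\sigma,H)-A(\sigma,\tilde H))\bigr]
=\int(\Phi_H-\Phi_{\tilde H})\,d(H-\tilde H)\\
&=-\int_0^M(H^{N-1}-\tilde H^{N-1})(H-\tilde H)\,db.
\end{align*}
Hence $H=\tilde H$.

In any equilibrium $B$ is a conditional expectation of $v$, so $H\in\Q$. If $e(\sigma)<1$, optimality requires $A(\sigma,H)\le c'(e(\sigma))$. Condition \eqref{eq:rep} and the definition of $B$ therefore give
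\begin{equation}\label{eq:pointwise}
(1-e)A\le k\quad\text{a.s.},\qquad L(H)=\E[\Phi_H(v)-\Phi_H(B)]=\E[(1-e)A].
\end{equation}
Thus $L(H)\le k$. Conversely, suppose $H\in\Q$ and $L(H)\le k$. Let $\sigma$ be constant and let $\sigma'$ generate posterior means with distribution $H$. Then $A(\sigma,H)=L(H)\le c'(0)$, so zero effort is an equilibrium.
\end{proof}

Let $C(y)=\int_y^M(1-F)$, which is strictly convex on $[0,M]$. By \eqref{eq:Phi},
\[
\int\Phi_H\,dF=\int_0^1C(Q(t))w'(t)\,dt,\qquad
\Phi_H(Q(t))=\int_0^t(Q(t)-Q(s))w'(s)\,ds.
\]
Consequently,
\begin{equation}\label{eq:L}
L(Q)=\int_0^1\Bigl\{w'(t)\,C(Q(t))+\bigl[(1-t)w'(t)-w(t)\bigr]Q(t)\Bigr\}\,dt.
\end{equation}
So $L$ is continuous and strictly convex in $Q$, while revenue is linear in $Q$. The seller's value $V^*$ equals
\begin{equation}\label{eq:program}
V(k)=\max\{R_N(Q):Q\in\Q,\ L(Q)\le k\}.
\end{equation}

\subsection{The Seller's Optimal Policy}

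\begin{theorem}[Optimal disclosure with unrestricted timing]\label{thm:main}
All optimal policies implement the same distribution $H_k$, with quantile function $Q_k$. One optimal policy is delayed and induces no verification. If $k\ge\bar k$, then $H_k=G^*$. If $k<\bar k$, then $L(H_k)=k$, the mean of $H_k$ is that of $F$, and the following hold.
\begin{enumerate}
\item For $N=2$, $Q_k(t)=P(a+\theta t)$ with $0<a<a+\theta<1$. Thus $H_k$ is $F$ conditioned on an interior interval.
\item For $N\ge3$, there are $\lambda\in(0,N)$ and $q^*<q<r\le1$ such that
\[
Q_k(t)=\begin{cases}P(t),&0\le t\le q,\\ P(z(t)),&q\le t\le r,\\ P(z(r)),&r\le t\le1,\end{cases}
\]
where
\begin{equation}\label{eq:z}
z(t)=t+\frac{S'(t)-S'(q)}{\lambda w'(t)}+\frac{w(t)-w(q)}{w'(t)}.
\end{equation}
The function $z$ is strictly increasing on $[q,r]$, and $z(r)<1$. The point $r$ maximizes over $s\in[q,1]$ the average
\[
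\zeta(s)=\frac{1}{1-w(s)}\int_s^1z(t)w'(t)\,dt,\qquad\zeta(1)=z(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:budget}, it suffices to solve \eqref{eq:program}. If $k\ge\bar k$, then $G^*$ is feasible and is the unique solution. Suppose $k<\bar k$.

\emph{Step 1: A sufficient condition.} For $\lambda>0$, put $\xi=S'+\lambda w$. By \eqref{eq:L}, the gradient of $R_N-\lambda L$ at $Q=P\circ x$ is
\[
\gamma(t)=\xi(t)-\lambda w'(t)\,(x(t)-t).
\]
By strict concavity, $Q\in\Q$ is the unique maximizer of $R_N-\lambda L$ on $\Q$ if
\begin{equation}\label{eq:VI}
\int_0^1\gamma\,(\tilde Q-Q)\le0\qquad\text{for all }\tilde Q\in\Q.
\end{equation}
If also $L(Q)=k$, then $Q$ is the unique solution of \eqref{eq:program}. We have
\begin{equation}\label{eq:xi}
\xi'(t)=(N-1)t^{N-3}\bigl[N(N-2)-(N(N-1)-\lambda)t\bigr].
\end{equation}
For $\lambda=N$ this is nonnegative, and \eqref{eq:major} shows that $P$ is the maximizer.

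\emph{Step 2: Two bidders.} For $\theta\in(0,1)$, there is a unique $a\in(0,1-\theta)$ such that $Q(t)=P(a+\theta t)$ has the prior mean. The difference $Q-P$ is first positive and then negative, so $Q\in\Q$. With $\lambda=2/(2-\theta)$, the gradient $\gamma$ is constant and \eqref{eq:VI} holds. The value $L(Q)$ is continuous in $\theta$. It tends to $\bar k$ as $\theta\to0$ and to zero as $\theta\to1$, so it equals $k$ for some $\theta$. This proves part (1).

\emph{Step 3: A candidate for $N\ge3$.} Fix $\lambda\in(0,N)$. By \eqref{eq:xi}, $\xi$ increases strictly up to some $t_\lambda\in(0,1)$ and decreases strictly afterward. Since $\xi(0)=0<\xi(1)$, there is $q_0\in(0,t_\lambda)$ with $\xi(q_0)=\xi(1)$.

For $q\in[q_0,t_\lambda]$, define $z$ by \eqref{eq:z}, so that
\[
z(t)=t+\frac{\xi(t)-\xi(q)}{\lambda w'(t)}.
\]
This is an affine function minus a positive multiple of $t^{2-N}$. It is therefore strictly concave, and $z(q)=q$. Let $r$ maximize $\zeta$ on $[q,1]$ and put $\bar x=\zeta(r)$. For $s<1$, the derivative $\zeta'(s)$ has the sign of $\zeta(s)-z(s)$. Hence $z(r)\ge\bar x$, with equality if $r>q$. Moreover, $z$ is strictly increasing on $[q,r]$. Otherwise it would decrease strictly on $[s,1]$ for some $s\in(q,r)$, giving $\zeta(s)>\zeta(r)$.

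Set $x(t)=t$ on $[0,q)$, $x(t)=z(t)$ on $[q,r)$, and $x(t)=\bar x$ on $[r,1]$. For $t\ge q$ this can be written as
\[
x(t)=\min\Bigl\{\bar x,\ \max_{q\le s\le t}z(s)\Bigr\}.
\]
Extend $P$ to a continuous, strictly increasing function on $\mathbb R$. The last formula shows that
\[
\Delta(q)=\int_q^1[P(x(t))-P(t)]\,dt
\]
is continuous in $q$. We determine its sign in two situations.

First, suppose $\bar x\ge1$. Then $r>q$ and $z(r)\ge r$. Strict concavity gives $z(t)>t$ on $(q,r)$, so $\Delta(q)>0$. This applies at $q=q_0$, where $\zeta(1)=1$.

Second, suppose $q=t_\lambda$ or $r=q$. If $q=t_\lambda$, then $z(t)<t$ for $t>q$ and $\bar x\le z(r)\le r$. If $r=q$, then $\bar x\le q$. In either case $x(t)<t$ for almost all $t>q$, so $\Delta(q)<0$.

Thus $\Delta(q)=0$ for some $q\in(q_0,t_\lambda)$, and there $r>q$ and $\bar x=z(r)<1$. For this $q$, the function $x$ is continuous and nondecreasing, and it is concave on $[q,1]$. Since $x(q)=q$, the difference $x(t)-t$ is first nonnegative and then nonpositive. Together with $\Delta(q)=0$, this gives $Q^\lambda:=P\circ x\in\Q$.

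\emph{Step 4: Optimality of the candidate.} At $Q^\lambda$,
\[
\gamma(t)=\xi(\min\{t,q\})+\mathbf 1\{t>r\}\,\lambda w'(t)(z(t)-\bar x).
\]
The first term is nondecreasing, and it has the same integral against $Q^\lambda$ as against $P$. By \eqref{eq:major}, its contribution to \eqref{eq:VI} is nonpositive. If $r<1$, the function $z-\bar x$ is concave on $[r,1]$, vanishes at $r$, and has zero $w'$-weighted integral there. It is therefore nonnegative up to some $t_1$ and nonpositive afterward. As $Q^\lambda$ is constant on $[r,1]$, the second term contributes
\[
\lambda\int_r^1w'(t)(z(t)-\bar x)\bigl(\tilde Q(t)-\tilde Q(t_1)\bigr)\,dt\le0.
\]
Hence \eqref{eq:VI} holds.

\emph{Step 5: The multiplier and the cutoff.} The maximizer of $R_N-\lambda L$ on $\Q$ is unique for every $\lambda\in[0,N]$. By the maximum theorem it is continuous in $\lambda$. It equals $G^*$ at $\lambda=0$ and $F$ at $\lambda=N$, so $L(Q^\lambda)=k$ for some $\lambda\in(0,N)$. Finally, $\zeta(q)\le\bar x<1$. Using $\int_q^1(1-t)w'(t)\,dt=\int_q^1(w(t)-w(q))\,dt$, we obtain
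\[
0>\lambda\int_q^1(z(t)-1)w'(t)\,dt=1-S(q)-(1-q)S'(q).
\]
Comparison with \eqref{eq:qstar} gives $q>q^*$.
\end{proof}

Part of the distribution independence in BHMSW survives. The map from the rank of a bid to its position in the prior belongs to a family that depends only on $N$. The prior and the cost select its parameters. When $k<\bar k$, however, the gap between the revealed values and the pooled bid disappears.

\begin{remark}[Cheap verification]
The case $\lambda=N$ gives $R_N(H)\le R_N(F)+NL(H)$ on $\Q$. For $\lambda<N$ close to $N$, the maximizer $H$ differs from $F$, so $R_N(H)>R_N(F)+\lambda L(H)$ and $L(H)>0$. Since $V$ is concave,
\[
V(k)=R_N(F)+Nk+o(k)\qquad\text{as }k\to0.
\]
To first order, the seller gains one unspent fee per bidder, whatever the prior.
\end{remark}

\begin{remark}[Other verification costs]\label{rem:costs}
Without \eqref{eq:rep}, the argument for \eqref{eq:pointwise} gives $L(H)\le\rho$, where $\rho=\max_e(1-e)c'(e)$. Hence $V(\rho)$ bounds revenue under any timing, though the bound need not be attained. Delay can still be useful. Take Tian's example, with three bidders, uniform values, and $c(e)=e^2/100$. Consider the delayed policy that pools $[3/5,1]$ and reveals lower values. Weighting the acquisition value in his Section~4 by the probability of the pool gives
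\[
\frac e{50}=\frac45\Bigl(\frac25\Bigr)^3\frac{3-2e}{12},\qquad e=\frac{48}{107}.
\]
By his revenue formula, the gain over full disclosure is $\frac{6}{625}(1-e)(2-e)>0.0082$. His early policy with two pools gains less than $0.0035$.
\end{remark}

\section{Welfare under Delayed and Early Disclosure}

One might expect the threat of verification to force the seller to reveal more. We first show that it does when she may wait. Put
\[
\beta_N=\frac{1-(q^*)^N}{N(1-q^*)},
\]
so that $\beta_2=1/2$ and $\beta_3=7/16$.

\begin{theorem}[Welfare guarantee under delayed disclosure]\label{thm:guarantee}
The distribution $H_k$ is a mean-preserving spread of $G^*$, and
\[
\BS(H_k)\ge\BS(G^*),\qquad \W(H_k)\ge\W(G^*)\ge\beta_N\W(F)\ge\tfrac13\W(F).
\]
Under the optimal delayed policy of Theorem~\ref{thm:main}, no verification cost is incurred, so these are also net surpluses.
\end{theorem}

\begin{proof}
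By Theorem~\ref{thm:main}, $Q_k=P$ on $(0,q^*)$. Averaging $Q_k$ over $[q^*,1]$ therefore yields $G^*$. Since $w$ is increasing, $\W(H_k)\ge\W(G^*)$. Together with $R_N(H_k)\le R_N(G^*)$, this gives the comparison of bidder surplus. The average of $w$ on $[q^*,1]$ is $\beta_N\le1$, so
\[
\W(G^*)=N\int_0^{q^*}Pw+N\beta_N\int_{q^*}^1P\ge\beta_N\W(F).
\]
For $N\ge3$, let $K$ be binomial with parameters $N$ and $1-q^*$. Equation \eqref{eq:qstar} says that $\Pr(K\ge2)=2\Pr(K=2)$. The binomial hazard rate is increasing, so it is at least $1/2$ from $2$ onward. Hence $1/\beta_N=\E[K\mid K\ge1]\le\E[K\mid K\ge2]\le3$.
\end{proof}

Every $H\in\Q$ satisfies $\W(H)\ge\E[v]\ge\W(F)/N$, where $\E[v]$ is the surplus from a lottery. Optimal early disclosure guarantees nothing better. For $p\in(0,1/2)$, consider
\[
F_p=(1-p)\,\mathrm{Unif}[0,p]+p\,\mathrm{Unif}[0,M_p],\qquad c_p(e)=e+\frac{pe^2}{2},
\]
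where $M_p=2/p-1+p$, so that the mean is one. These environments satisfy our assumptions and those of \citet{Tian2026}, whose existence theorem provides an optimal early policy.

\begin{theorem}[Collapse to a lottery under early disclosure]\label{thm:collapse}
Fix $N\ge3$ and let $p\to0$. Then $\W(F_p)\to N$, and the following hold.
\begin{enumerate}
\item Under any revenue-maximizing early policies, $R_N\to1$, $\W\to1$, and $\BS\to0$.
\item If delay is permitted, or if verification is unavailable, the optimal bid distribution is $G^*$, and
\[
R_N\to\frac{1-S(q^*)}{1-q^*},\qquad\W\to N\beta_N,\qquad\BS\to N(q^*)^{N-1}>0.
\]
The limiting revenue exceeds one and is at least $N/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from $N(1-p)^{N-1}pM_p/2\le\W(F_p)\le N$.

\emph{Part (1).} If nothing is disclosed and rivals do not verify, a success is worth $\E(v-1)_+\le1=c_p'(0)$. So nondisclosure earns one, and an optimal early policy implements some $H$ with $R_N(H)\ge1$. Define
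\[
\psi(y)=y-\Phi_H(y)=\int_0^y(1-H^{N-1}).
\]
This function is nondecreasing. Since $\int(1-H)=1$, we have $0\le\psi(y)\le\min\{y,N-1\}$, and hence $\E\psi(v)\le Np$.

Let $\mathcal I$ be the bidder's information when she bids. The gap $\E[\Phi_H(v)\mid\mathcal I]-\Phi_H(B)$ is zero after a success. After a failure it equals $A(\sigma,H)$, because the policy is early. Almost surely a failure occurs only when $e(\sigma)<1$, so the gap is at most $c_p'(1)=1+p$. As $B=\E[v\mid\mathcal I]$,
\[
\psi(B)\le1+p+\E[\psi(v)\mid\mathcal I].
\]
Let $y$ be a $(1-\sqrt p)$-quantile of $H$. Averaging over $\{B\ge y\}$, which has probability at least $\sqrt p$, gives $\psi(y)\le1+p+N\sqrt p$. Next,
\[
1-S(u)=1-u^{N-1}-(N-1)u^{N-1}(1-u)\le\binom N2(1-u)^2.
\]
Using the identity below $y$ and the inequality above $y$, we obtain
\[
1\le R_N(H)\le\psi(y)-(N-1)\int_0^yH^{N-1}(1-H)+\binom N2\sqrt p.
\]
Thus $R_N(H)\to1$, $\psi(y)\to1$, and $\int_0^yH^{N-1}(1-H)\to0$. Jensen's inequality for the probability measure $(1-H(b))\,db$ gives $\int_0^yH(1-H)\to0$. Since
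\[
\psi(y)\le\int_0^y(1-H)+(N-2)\int_0^yH(1-H),
\]
we have $\int_0^y(1-H)\to1$, so $\int_y^{M_p}(1-H)\to0$. Therefore
\[
1\le\W(H)\le1+(N-1)\int_0^{M_p}H(1-H)\to1.
\]

\emph{Part (2).} Here $L(G^*)\le\E[v]=1=k$, so Theorem~\ref{thm:main} gives $H_k=G^*$. The revealed values tend to zero and the pooled bid tends to $1/(1-q^*)$, which yields the three limits. The function $(1-S(q))/(1-q)$ equals one at zero and tends to zero at one. Its derivative has the sign of the left side of \eqref{eq:qstar}, so it is uniquely maximized at $q^*$. At $q=1-2/N$ it is at least $N/4$, because a binomial variable with mean $2$ has median $2$.
\end{proof}

With three bidders, an early-disclosure requirement lowers limiting revenue from $9/8$ to $1$ and bidder surplus from $3/16$ to zero. The seller would like to tell a small group that they may have a very high value. Told early, that group would verify, and most of its members would then bid almost nothing. She prevents this by spreading the chance of a high value over nearly everyone, so the bidder who has it wins only by luck. Under delay, a bidder must choose her effort before she learns whether she belongs to the group.

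\section{Equilibrium Implementability under Early Disclosure}

To induce no verification, an early policy must deter it after every signal. We now express this requirement in terms of the bid distribution alone.

Fix $Q\in\Q$. Every measurable $E\subseteq[0,1]$ of measure $a$ satisfies
\begin{equation}\label{eq:bounds}
\int_0^aP\le\int_0^aQ\le\int_EQ\le\int_{1-a}^1Q\le\int_{1-a}^1P.
\end{equation}
Since $P$ is strictly increasing, each closed interval $I\subseteq[0,1]$ of positive length has a unique \emph{matching interval} $J(I)\subseteq[0,1]$ with
\[
|J(I)|=|I|,\qquad\int_{J(I)}P=\int_IQ.
\]
It contains the least dispersed group of values that could support the bids ranked in $I$.

\begin{theorem}[Interval characterization]\label{thm:interval}
Let $\Phi$ be convex and Lipschitz on $[0,M]$, and let $Q\in\Q$. There is a signal $\sigma$ whose posterior mean has quantile function $Q$ and which satisfies
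\begin{equation}\label{eq:gap}
\E[\Phi(v)\mid\sigma]-\Phi(\E[v\mid\sigma])\le k\quad\text{a.s.}
\end{equation}
if and only if
\begin{equation}\label{eq:interval}
\Lambda(I):=\int_{J(I)}\Phi(P)-\int_I\Phi(Q)\le k|I|\qquad\text{for every interval }I.
\end{equation}
\end{theorem}

\begin{proof}
We use one observation twice. Let $T:[0,1]\to[0,M]$ be nondecreasing, let $J$ be an interval, and let $\varphi:[0,1]\to[0,1]$ satisfy $\int\varphi=|J|$ and $\int\varphi T=\int_JT$. Then
\begin{equation}\label{eq:chord}
\int_0^1\varphi\,\Phi(T)\ge\int_J\Phi(T).
\end{equation}
To see this, let $\ell$ be the line through the graph of $\Phi$ at the extreme values of $T$ on $J$, or a supporting line if they coincide. Then $(\Phi-\ell)(T)$ is nonpositive on $J$ and nonnegative elsewhere. Multiplying by $\varphi-\mathbf 1_J$ and integrating gives \eqref{eq:chord}.

\emph{Necessity.} Breaking ties at random, write the posterior mean as $Q(U)$ with $U$ uniform. Apply \eqref{eq:chord} with $T=P$, $J=J(I)$, and $\varphi(u)=\Pr(U\in I\mid F(v)=u)$. Together with \eqref{eq:gap}, this gives
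\[
\int_{J(I)}\Phi(P)\le\E[\Phi(v)\mathbf 1\{U\in I\}]\le\int_I\Phi(Q)+k|I|.
\]

\emph{Sufficiency.} Divide $[0,1]$ into $n$ equal cells $E_1,\dots,E_n$. An \emph{assignment} is a list of functions $\varphi_j\ge0$ with
\[
\sum_j\varphi_j=1,\qquad\int\varphi_j=\frac1n,\qquad\int\varphi_jP=\int_{E_j}Q.
\]
Its \emph{excess vector} has coordinates $d_j=\int\varphi_j\Phi(P)-\int_{E_j}\Phi(Q)-k/n$. Assignments form a convex, weakly compact subset of $(L^2)^n$, so excess vectors form a compact convex set.

We claim that for every ordering of the cells, some assignment has nonpositive partial sums of excesses in that order. We give the cells disjoint sets of prior quantiles, one cell at a time. At each stage the used quantiles form finitely many intervals, called blocks. Up to null sets, each block is the union of the sets given to some group of cells.

To place the next cell $E$, slide a window of measure $1/n$ through the unused quantiles, skipping over blocks. The integral of $P$ over the window varies continuously. In its leftmost position, the window and the blocks to the left of its right end fill an interval $[0,a]$. The cells belonging to those blocks, together with $E$, have measure $a$. By \eqref{eq:bounds}, the integral of $Q$ over these cells is at least $\int_0^aP$. Subtracting the blocks shows that the integral of $P$ over the window is at most $\int_EQ$. By symmetry, it is at least $\int_EQ$ in the rightmost position. Give $E$ a window at which equality holds, and merge that window with the blocks it encloses or touches.

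At any stage, let $J$ be a block and $E'$ the union of its cells. By \eqref{eq:bounds} and continuity, some interval $I$ has $|I|=|E'|$ and $\int_IQ=\int_{E'}Q$. Then $J=J(I)$. By \eqref{eq:interval}, and then \eqref{eq:chord} with $T=Q$,
\[
\int_J\Phi(P)\le\int_I\Phi(Q)+k|I|\le\int_{E'}\Phi(Q)+k|E'|.
\]
Summing over blocks proves the claim.

Given weights $\omega_j\ge0$, order the cells by decreasing weight. The claim and summation by parts produce an excess vector with $\sum_j\omega_jd_j\le0$. The set of excess vectors thus cannot be strictly separated from the nonpositive orthant. Hence some assignment has $d_j\le0$ for all $j$.

Draw $U$ uniformly. If $U\in E_j$, draw $u$ with density $n\varphi_j$ and set $v_n=P(u)$. Then $v_n\sim F$. Along a subsequence, $(U,v_n)$ converges in distribution to a pair $(U,v)$ with the same marginals. A continuous function $g\ge0$ is uniformly approximated by nonnegative functions constant on cells. It follows that
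\[
\E[g(U)v]=\int_0^1gQ,\qquad\E[g(U)\Phi(v)]\le\int_0^1g\,(\Phi(Q)+k).
\]
The signal $\sigma=U$ therefore has posterior mean $Q(U)$ and satisfies \eqref{eq:gap}.
\end{proof}

For $\Phi=\Phi_H$ and $I=[0,1]$, inequality \eqref{eq:interval} is $L(H)\le k$. The other intervals describe the cost of speaking first. The theorem also applies outside auctions, to a receiver whose indirect utility is a convex Lipschitz function of her posterior mean and who can learn the state for a fee.

\begin{corollary}[Early disclosure with a fixed fee]\label{cor:fee}
Let $c(e)=ke$. An early policy can implement $H$ if and only if $H\in\Q$ and \eqref{eq:interval} holds with $\Phi=\Phi_H$. If $F$ has a positive continuous density $f$ on $[0,M]$ and $1/f$ is convex, the quantile functions of these distributions form a convex set. The early-disclosure problem is then a convex program with a linear objective.
\end{corollary}

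\begin{proof}
A signal satisfying \eqref{eq:gap} with $\Phi=\Phi_H$ makes zero effort optimal. Conversely, in an equilibrium of an early policy, the bidder's final information satisfies \eqref{eq:gap}: the gap is zero after a success and at most $k$ after a failure. The first assertion now follows from Theorem~\ref{thm:interval}.

For the second, we show that $\Lambda(I)$ is convex in $Q$. This is known for $I=[0,1]$, so let $|I|<1$. The display preceding \eqref{eq:L} shows that $\int_I\Phi_H(Q)$ is linear in $Q$. Let $J_\tau$ be the interval of length $|I|$ with $\int_{J_\tau}P=\tau$, and put $g(\tau,y)=\int_{J_\tau}(P-y)_+$. Then
\[
\int_{J(I)}\Phi_H(P)=\int_0^1g\Bigl(\int_IQ,\ Q(t)\Bigr)w'(t)\,dt,
\]
and it suffices to show that $g$ is convex. Write $P(J_\tau)=[l,h]$. The endpoints of $J_\tau$ move at the rate $1/(h-l)$ as $\tau$ increases. The function $g$ has a Lipschitz gradient and is affine on each of $\{y\le l\}$ and $\{y\ge h\}$. For $l<y<h$, we have $g_y=F(y)-F(h)$ and $g_\tau=(h-y)/(h-l)$, so
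\[
g_{yy}=f(y),\qquad g_{y\tau}=-\frac1{h-l},\qquad
g_{\tau\tau}=\frac1{(h-l)^3}\Bigl[\frac{y-l}{f(h)}+\frac{h-y}{f(l)}\Bigr].
\]
Convexity of $1/f$ gives $g_{yy}g_{\tau\tau}\ge g_{y\tau}^2$. The Hessian is thus positive semidefinite almost everywhere, and $g$ is convex.
\end{proof}

\section{The Value of Delay}

We return to general costs satisfying \eqref{eq:rep} and compare $V^E$ with $V^*$. The comparison depends on the number of bidders.

\subsection{Three or More Bidders}

When the BHMSW policy is disclosed early and rivals do not verify, a success is worth $\bar k/(1-q^*)$ to a pooled bidder and nothing to the others. That policy therefore deters verification exactly when $k\ge\bar k/(1-q^*)$.

\begin{theorem}[Strict gain from delay]\label{thm:strict}
Let $N\ge3$. Then $V^E=V^*$ if $k\ge\bar k/(1-q^*)$, and $V^E<V^*$ otherwise.
\end{theorem}

\begin{proof}
The first case follows from the preceding observation. For the second, we note that $V^E$ is attained. An equilibrium of an early policy is described by the joint law of the posterior and the effort, on a compact space. Conversely, any randomness in effort can be made part of the signal. The value of a success is jointly continuous in the posterior and $H$, because weak convergence of $H$ implies uniform convergence of $\Phi_H$. Bayes plausibility, optimality of effort, and consistency of $H$ are therefore preserved under weak limits, and revenue is continuous.

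Suppose $V^E=V^*$. By Theorem~\ref{thm:main}, some early policy implements $H_k$. Let $q>0$ be the cutoff of $H_k$, with $q=q^*$ if $k\ge\bar k$, and put $\chi(y)=(P(q)-y)_+^2$. Since $H_k$ agrees with $F$ below $P(q)$,
\[
0=\E[\chi(v)-\chi(B)]=\E\Bigl[(1-e)\bigl(\E[\chi(v)\mid\sigma]-\chi(m)\bigr)\Bigr].
\]
By the equality case of Jensen's inequality, almost every posterior with $e<1$ is degenerate or supported on $[P(q),M]$. Degenerate posteriors have $A=0$. Up to a null set, the event $\{(1-e)A>0\}$ is thus contained in $\{v\ge P(q)\}$. Now \eqref{eq:pointwise} gives
\[
\min\{k,\bar k\}=L(H_k)\le k(1-q).
\]
This rules out $k<\bar k$. Hence $q=q^*$ and $\bar k\le k(1-q^*)$.
\end{proof}

Under delay, a bidder knows that her value may be revealed for free, which lowers her return to verification. The seller uses this slack to withhold more from high values. Revealing low values early gives the slack away.

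\subsection{Two Bidders with a Log-Concave Prior}

With two bidders there is no revealed region, and the preceding obstacle is absent. To check the interval inequalities we need a property of log-concave distributions. For $x,y\in[l,h]$, put
\[
\Gamma(x,y)=\frac{(\min\{x,y\}-l)(h-\max\{x,y\})}{h-l}=\frac{(x-l)(h-y)}{h-l}-(x-y)_+.
\]

\begin{lemma}[Mean-preserving truncation]\label{lem:trunc}
Let $X$ have mean $m$ and a positive, Lipschitz, log-concave density $f$ on $[l,h]$. Let $Z$ be distributed as $X$ conditional on $[x_0,x_1]$, where $l<x_0<x_1<h$, and suppose $\E Z=m$. Then $D(y)=\E(X-y)_+-\E(Z-y)_+$ satisfies
\[
D(y)\le\min\{\Gamma(m,y),\ \Gamma(m,x_0),\ \Gamma(m,x_1)\}\qquad\text{for all }y\in[l,h].
\]
\end{lemma}

\begin{proof}
Normalize $[l,h]=[0,1]$. The first bound follows from $(X-y)_+\le X(1-y)$ and $\E(Z-y)_+\ge(m-y)_+$. The third follows from the second by reflection. We prove the second.

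Consider any positive, Lipschitz, log-concave density $g$ on $[0,1]$, with cdf $G$ and mean $\mu$. We first show that
\begin{equation}\label{eq:logc}
g(0)\Bigl(1-\frac{G(y)}{1-\mu}\Bigr)\le(1-y)g(y).
\end{equation}
Let $\nu$ be the cdf with density $(1-y)g(y)/(1-\mu)$. Then $G\le\nu\le G/(1-\mu)$. Integration by parts gives
\[
(1-y)g(y)-g(0)+G(y)=(1-\mu)\int_0^y\frac{g'}{g}\,d\nu.
\]
At $y=1$ both sides equal $1-g(0)$. Since $g'/g$ is nonincreasing, the right side is at least $(1-g(0))\nu(y)$. Hence
\[
(1-y)g(y)\ge\nu(y)-G(y)+g(0)(1-\nu(y)),
\]
and the bounds on $\nu$ yield \eqref{eq:logc}.

For $a\in[0,x_0]$, let $b=b(a)>m$ solve $\int_a^b(x-m)f(x)\,dx=0$. Then $b(0)=1$, $b(x_0)=x_1$, and $(b-m)f(b)b'=(a-m)f(a)$. Let $T_a$ be the quantile function of $X$ conditional on $[a,b]$. Differentiating $\int_a^{T_a(t)}f=t\int_a^bf$ gives
\[
\frac{\partial T_a(t)}{\partial a}=\frac{f(a)}{f(T_a(t))}\Bigl(1-t\,\frac{b-a}{b-m}\Bigr)
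\le\frac{b-T_a(t)}{b-a}\le\frac{1-T_a(t)}{1-a}.
\]
The first inequality is \eqref{eq:logc} for the conditional density, rescaled to $[0,1]$. It follows that $(1-T_a(t))/(1-a)$ is nondecreasing in $a$, so $T_{x_0}-T_0\le x_0(1-T_0)$. Since $X$ and $Z$ have equal means,
\[
D(y)=\E(y-X)_+-\E(y-Z)_+\le\int_0^1(T_{x_0}-T_0)_+\le x_0(1-m)=\Gamma(m,x_0).\qedhere
\]
\end{proof}

\begin{theorem}[Optimal early disclosure with two bidders]\label{thm:two}
Let $N=2$ and let $F$ have a log-concave density. Then $V^E=V^*$, and some early policy implements $H_k$ without verification. If $k<\bar k$, a success is worth exactly $k$ after almost every signal of this policy.
\end{theorem}

\begin{proof}
If $k\ge\bar k$, nondisclosure deters verification and implements $G^*$. Suppose $k<\bar k$, and write $H=H_k$, $Q=Q_k$, and $\Phi=\Phi_H$. Then $\Lambda([0,1])=L(H)=k$. We show that every interval can be enlarged continuously to $[0,1]$ without decreasing $\Lambda(I)/|I|$. This proves \eqref{eq:interval}, and Theorem~\ref{thm:interval} then supplies the policy. The last assertion follows because $A\le k$ and $\E A=k$.

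Let $I=[s,t]$ have length in $(0,1)$. Put $[x_0,x_1]=Q(I)$ and $[l,h]=P(J(I))$, and let $m$ be the average of $Q$ on $I$. Since $Q-P$ is strictly positive and then strictly negative, the outer inequalities in \eqref{eq:bounds} are strict for $0<a<1$. Hence $0<l<h<M$, and the density is positive and Lipschitz on $[l,h]$. The prior has conditional mean $m$ on both $[x_0,x_1]$ and $[l,h]$, and these intervals have probabilities $\theta|I|$ and $|I|$. Thus $l<x_0<x_1<h$, and Lemma~\ref{lem:trunc} applies to the prior conditioned on $[l,h]$. As $\Phi(x)=\int(x-y)_+\,dH(y)$ for two bidders,
\begin{equation}\label{eq:avg}
\frac{\Lambda(I)}{|I|}=\int_l^hD(y)\,dH(y).
\end{equation}

By the implicit function theorem, the endpoints of $J(I)$ are continuously differentiable in $(s,t)$. Subtracting an affine function from $\Phi$ does not change $\Lambda$. Subtract the chord through $l$ and $h$. The result equals $-\int_l^h\Gamma(x,y)\,dH(y)$ at $x\in[l,h]$ and vanishes at both ends, so moving $J(I)$ has no first-order effect. Therefore
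\begin{equation}\label{eq:deriv}
-\frac{\partial\Lambda}{\partial s}=\int_l^h\Gamma(x_0,y)\,dH(y),\qquad
\frac{\partial\Lambda}{\partial t}=\int_l^h\Gamma(x_1,y)\,dH(y).
\end{equation}
We parameterize the enlargement by $|I|$ and show that $d\Lambda/d|I|\ge\Lambda/|I|$.

\emph{Case $0<s<t<1$.} Enlarge $I$ while keeping $m$ fixed. The endpoints move outward at rates $\pi_0$ and $\pi_1$, where $\pi_0+\pi_1=1$ and $\pi_0x_0+\pi_1x_1=m$. By \eqref{eq:deriv},
\[
\frac{d\Lambda}{d|I|}=\int_l^h\bigl[\pi_0\Gamma(x_0,y)+\pi_1\Gamma(x_1,y)\bigr]\,dH(y).
\]
The bracket equals $\Gamma(m,y)$ for $y\notin(x_0,x_1)$ and is affine on $[x_0,x_1]$. By Lemma~\ref{lem:trunc} it is at least $D(y)$ everywhere. The inequality follows from \eqref{eq:avg}.

\emph{Case $t=1$.} Lower $s$. The distribution $H$ has no mass above $x_1$. For $y\le x_0$, we have $\Gamma(x_0,y)\ge\Gamma(m,y)\ge D(y)$. On $[x_0,x_1]$, the function $\Gamma(x_0,\cdot)$ is affine, and $H$ has mass $|I|$ and conditional mean $m$. The lemma therefore gives
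\[
\int_{x_0}^{x_1}\Gamma(x_0,y)\,dH(y)=|I|\,\Gamma(x_0,m)\ge\int_{x_0}^{x_1}D(y)\,dH(y).
\]
The inequality again follows from \eqref{eq:avg} and \eqref{eq:deriv}. The case $s=0$ is symmetric.

Starting from any interval, use the first case until an endpoint reaches the boundary, and then move the other endpoint. Continuity of $\Lambda$ at $[0,1]$ completes the proof.
\end{proof}

For uniform values on $[0,1]$, formula \eqref{eq:L} gives $L=(1-\theta)(3-\theta)/24$, and $\bar k=1/8$. For $k<1/8$, optimal bids are therefore uniform on a centered interval of length $2-\sqrt{1+24k}$, and
\[
V^E=V^*=\frac{1+\sqrt{1+24k}}{6}.
\]

\begin{remark}[Role of the prior]
Some restriction on $F$ is needed in Theorem~\ref{thm:two}. With a fixed fee $k<\bar k$, \eqref{eq:pointwise} shows that early implementation of $H_k$ requires $e=0$ and $A=k$ almost surely. Since $A$ is at most the posterior mean, all bids must then be at least $k$. Take $F=\frac12\mathrm{Unif}[0,\varepsilon]+\frac12\mathrm{Unif}[0,1]$, let $H$ be its mean-preserving truncation with lower endpoint $\varepsilon/2$, and set $k=L(H)$. Then $H=H_k$ by Step~2 of the proof of Theorem~\ref{thm:main}. As $\varepsilon\to0$, the upper endpoint tends to $(1+\sqrt5)/4$ and $k$ tends to a positive limit. Hence delay is strictly profitable for small $\varepsilon$.
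\end{remark}

\section{Conclusion}

The date of disclosure determines whether verification must be deterred on average or after every signal. For costs satisfying \eqref{eq:rep}, the first requirement leads to a convex problem with an explicit solution, and the option to verify then works in the bidders' favor. The second can lead the seller to dilute good news until the auction performs no better than a lottery. A rule that compels early disclosure can therefore harm the bidders it is meant to protect.

Two problems remain open. We have not found the optimal policy for costs that violate \eqref{eq:rep}, including purely quadratic costs. Nor have we found an explicit early optimum for three or more bidders, although Corollary~\ref{cor:fee} reduces that problem to a convex program when the cost is a fixed fee and the density is positive and continuous with $1/f$ convex.

\begin{thebibliography}{99}

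\bibitem[Beiglb\"ock and Juillet(2016)]{BeiglbockJuillet2016}
Beiglb\"ock, M., and N. Juillet (2016). On a problem of optimal transport under marginal martingale constraints. \emph{Annals of Probability} 44, 42--106.

\bibitem[Beiglb\"ock and Juillet(2021)]{BeiglbockJuillet2021}
Beiglb\"ock, M., and N. Juillet (2021). Shadow couplings. \emph{Transactions of the American Mathematical Society} 374, 4973--5002.

\bibitem[Bergemann et al.(2022)]{BHMSW2022}
Bergemann, D., T. Heumann, S. Morris, C. Sorokin, and E. Winter (2022). Optimal information disclosure in classic auctions. \emph{American Economic Review: Insights} 4, 371--388.

\bibitem[Bizzotto et al.(2021)]{BizzottoRudigerVigier2021}
Bizzotto, J., J. R\"udiger, and A. Vigier (2021). Dynamic persuasion with outside information. \emph{American Economic Journal: Microeconomics} 13, 179--194.

\bibitem[Blackwell(1953)]{Blackwell1953}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.

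\bibitem[Border(1991)]{Border1991}
Border, K. C. (1991). Implementation of reduced form auctions: A geometric approach. \emph{Econometrica} 59, 1175--1187.

\bibitem[Cr\'emer and Khalil(1992)]{CremerKhalil1992}
Cr\'emer, J., and F. Khalil (1992). Gathering information before signing a contract. \emph{American Economic Review} 82, 566--578.

\bibitem[Kleiner et al.(2021)]{KMS2021}
Kleiner, A., B. Moldovanu, and P. Strack (2021). Extreme points and majorization: Economic applications. \emph{Econometrica} 89, 1557--1593.

\bibitem[Lukyanov and Safaryan(2026)]{LukyanovSafaryan2026}
Lukyanov, G., and S. Safaryan (2026). Persuasion under the threat of verification. arXiv:2508.19682, version of October 2026.

\bibitem[Matyskov\'a and Montes(2023)]{MatyskovaMontes2023}
Matyskov\'a, L., and A. Montes (2023). Bayesian persuasion with costly information acquisition. \emph{Journal of Economic Theory} 211, 105678.

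\bibitem[Myerson(1981)]{Myerson1981}
Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

\bibitem[Myerson(1986)]{Myerson1986}
Myerson, R. B. (1986). Multistage games with communication. \emph{Econometrica} 54, 323--358.

\bibitem[Orlov et al.(2020)]{OrlovSkrzypaczZryumov2020}
Orlov, D., A. Skrzypacz, and P. Zryumov (2020). Persuading the principal to wait. \emph{Journal of Political Economy} 128, 2542--2578.

\bibitem[Strassen(1965)]{Strassen1965}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

\bibitem[Tian(2026)]{Tian2026}
Tian, G. (2026). Optimal information disclosure in classic auctions revisited: Endogenous information acquisition and costly verification. arXiv:2610.38263.

\end{thebibliography}

\end{document}
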